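# A NEARLY LINEAR TIME METHOD FOR SEMI-INFINITE CHEBYSHEV APPROXIMATION ON THE CIRCLE AND FIR FILTER DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted complex Chebyshev approximation by polynomials with $n$ coefficients on $m$ nonoverlapping arcs of the unit circle. This is the convex semi-infinite program of minimax FIR filter design. Suppose that every arc has length at least $\Delta$, and that on each arc the target and the nonvanishing weight are trigonometric polynomials of degree $O(n)$. We give a deterministic algorithm that finds a solution of relative accuracy $\varepsilon$ in $O(mn\log^{16}(2mn/(\varepsilon\Delta)))$ operations of exact real arithmetic, with elementary functions at unit cost. Up to the logarithmic factor, this is the size of the input. The error is controlled at every point of the arcs. No nondegeneracy is assumed, and the bound does not depend on the size of the weights, the coefficients, or the optimal error. We obtain corresponding bounds for arbitrary data on a finite $\Delta$-separated set and, with additive tolerances in the objective and the constraints, for peak-constrained least-squares design.

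**Key words.** convex semi-infinite programming, complex Chebyshev approximation, filter design, arithmetic complexity, path-following methods

**AMS subject classifications.** 90C34, 90C51, 65D15, 65Y20

## 1. Introduction

A finite impulse response (FIR) filter with coefficients $x\in\mathbb C^n$ has the frequency response $H(x,s)=\sum_{l=0}^{n-1}x_le^{-ils}$. Given finitely many bands $\Omega_b\subset\mathbb R/2\pi\mathbb Z$, targets $D_b$, and weights $W_b$, put

$$e_b(x,s):=W_b(s)\,\bigl(D_b(s)-H(x,s)\bigr).$$

The best filter in the Chebyshev sense solves the convex semi-infinite programming (SIP) problem

$$(\mathrm P)\qquad \min\ \theta\quad\text{s.t.}\quad |e_b(x,s)|\le\theta\quad\forall s\in\Omega_b,\ \forall b.$$

For given numbers $\lambda_b\ge0$, write

$$E_\infty(x):=\max_b\max_{s\in\Omega_b}|e_b(x,s)|,\qquad E_2(x)^2:=\sum_b\lambda_b\operatorname*{mean}_{s\in\Omega_b}|e_b(x,s)|^2 .$$

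The peak-constrained least-squares problem is

$$(\mathrm Q)\qquad \min\ E_2(x)^2\quad\text{s.t.}\quad |e_b(x,s)|\le1\quad\forall s\in\Omega_b,\ \forall b.$$

We treat both problems by minimizing $\Phi:=\max\{E_\infty,E_2\}$, whose minimum is denoted by $\Phi^*$. Problem (P) is the case $\lambda=0$. The following conditions are in force throughout.

**Assumption A.**

(i) The bands are $m$ closed arcs and $m'$ single points. No band meets the interior of another one.

(ii) For some $\Delta\in(0,1]$, every arc has length at least $\Delta$, and any two one-point bands are at distance at least $\Delta$.

(iii) On an arc, $W_b$ and $D_b$ are complex trigonometric polynomials of degree at most $q$, given by their coefficients, where $q\ge n$. On a one-point band they are given complex numbers. The weight $W_b$ has no zero on $\Omega_b$.

(iv) The input size $M:=mq+m'$ is at least $n$.

An *operation* is an exact arithmetic operation, a comparison, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\ln$, $\sin$, $\cos$, or $\arcsin$. For an accuracy $\varepsilon\in(0,1]$ we put

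$$\Lambda:=1+\sum_b\lambda_b,\qquad \mathcal L:=\ln\frac{2M\Lambda}{\varepsilon\Delta}.$$

The traditional tools for these problems are exchange methods. They include the Parks–McClellan algorithm [10, 16] and the methods for complex data of Tang [19] and of Potchinkov and Reemtsen [17]. Our starting point is the exchange method of Zhang, Wu, and López [21]. Its adding and dropping rules are designed to save computing time, and its larger test problems are instances of filter design and of approximation on the circle. The theory in [21] gives finite termination under strict convexity, but no bound on the work. Moreover, the strict convexity hypotheses fail for (P), whose objective is linear and whose constraints depend on $x$ through a single complex number. This leaves the question of how much work these programs require.

Interior-point methods give polynomial bounds. Semidefinite formulations treat the continuum of constraints exactly. For a fixed number of bands they need $O(\sqrt n\log(1/\varepsilon))$ iterations from a well-centered point, at a cost of $O(n^3)$ each [1, 18], and displacement structure can lower the cost of an iteration [11]. Even with iterations of nearly linear cost, this approach stops at order $n^{3/2}$. On a grid of $N$ points, reweighting methods for $\ell_\infty$ regression solve about $N^{1/3}$ least-squares problems, with a polynomial dependence on $1/\varepsilon$ [8]. A fixed grid also leaves the error between its points unconstrained; see [22] for recent examples. We know of no earlier bound for (P) that is nearly linear in $n$.

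Our main result, Theorem 3.2, is that under Assumption A a point with $\Phi(x)\le(1+\varepsilon)\Phi^*$ can be computed deterministically in

$$O(M\mathcal L^{16})$$

operations. The accuracy is relative, which matters because $\Phi^*$ is often exponentially small in $n$.

The main idea is to use samples of the error as variables. The infinitely many constraints then split into small local groups, and one global requirement remains: the samples must come from a polynomial. We express this requirement through an orthogonal projector, whose entries are bounded however ill-conditioned the monomials are. The Christoffel–Darboux formula allows us to replace the projector by two recurrences with few states. The SIP problem thus becomes a chain of small matrix inequalities, and such a chain can be solved in nearly linear time.

Several ingredients are known. The Christoffel–Darboux formula was combined with fast summation in [13]. Exponential sums for the Cauchy kernel appear in [2, 20], sparse embeddings of structured linear systems in [4], and the matrix inequality for a bounded polynomial in [7].

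The closest work on the optimization side is the randomized nearly linear time algorithm of Dong, Lee, and Ye [6] for linear programs of small treewidth, extended to semidefinite programs by Gu and Song [12]. Our solver for chains follows their plan. It uses the robust central path idea of [5] and a dyadic update schedule as in [6, 14]. We give a complete proof because we need a deterministic version that is free of condition numbers. In this version an explicit schedule for removing errors replaces the usual potential function.

Section 2 contains the reduction and the algorithms, and section 3 proves their accuracy and operation counts. Section 4 returns to the applications in [21]. Section 5 discusses the limits of the result.

## 2. Algorithm description

We use two classical facts about fast polynomial arithmetic; see [15] and [3].

**THEOREM 2.1.** (a) *Given distinct $z_1,\dots,z_N\in\mathbb C$, the Vandermonde matrix $(z_p^l)_{1\le p\le N,\,0\le l<N}$ and its transpose can be applied to a vector in $O(N\log^2(2N))$ operations.*

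(b) *A Hermitian positive definite Toeplitz system of order $n$ can be solved in $O(n\log^2(2n))$ operations.*

### 2.1. Local description of the error

Put $\varepsilon_1:=\varepsilon/10$, and let $k=O(\mathcal L)$ be the least integer with $2^k\ge154\Lambda/\varepsilon_1^2$. Cut each arc into three equal arcs and give each of them the weight $\lambda_b/3$. This does not change $\Phi$. Every arc now has the form $[\bar s-\omega,\bar s+\omega]$ with $\Delta/6\le\omega\le\pi/3$. We parametrize it by

$$s(\varphi):=\bar s+2\arcsin a(\varphi),\qquad a(\varphi):=\sin(\omega/2)\cos\varphi,\qquad 0\le\varphi\le\pi .$$

The mean over the arc becomes integration against the density

$$\psi(\varphi):=\frac{\sin(\omega/2)\sin\varphi}{\omega\sqrt{1-a(\varphi)^2}} .$$

Divide $[0,\pi]$ into $32q$ equal intervals, called *cells*. In each cell take the $k$ zeros of the Chebyshev polynomial of degree $k$ for that interval. Their images under $s(\cdot)$ are the *nodes* of the cell. The interpolatory quadrature rule at these zeros has positive weights [9]. To a node $p$ with parameter $\varphi_p$ we assign the number $\mu_p\ge0$ obtained by multiplying its quadrature weight by $\lambda_b\psi(\varphi_p)$. A one-point band is a cell with a single node, and there $\mu_p:=\lambda_b$.

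There are $J=O(M)$ cells and $N$ nodes, with $n\le N=O(M\mathcal L)$. Choose $s_*$ halfway between the last node of one cell and the first node of the next cell along the circle. Number the nodes so that

$$s_*<s_1<\dots<s_N<s_*+2\pi .$$

The cells then correspond to consecutive index sets $I_1,\dots,I_J$.

For $y\in\mathbb C^N$, let $y^{[j]}$ be the polynomial in $\varphi$ of degree less than $|I_j|$ that interpolates $(y_p)_{p\in I_j}$. Let $\|y^{[j]}\|$ be its maximum modulus on the whole cell. Define the norm

$$\mathcal N(y):=\max\Bigl\{\max_j\|y^{[j]}\|,\ \Bigl(\sum_p\mu_p|y_p|^2\Bigr)^{1/2}\Bigr\}.$$

Finally, let $y(x)\in\mathbb C^N$ be the vector of the errors $e_b(x,s_p)$ at the nodes.

**PROPOSITION 2.1.** *The following statements hold.*

(a) $|\mathcal N(y(x))-\Phi(x)|\le\varepsilon_1\Phi(x)$ *for every $x\in\mathbb C^n$.*

(b) $\|y\|_\infty\le\mathcal N(y)\le\Lambda'\|y\|_\infty$ *for every $y\in\mathbb C^N$, where $\Lambda':=2k+2\sqrt\Lambda$.*

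(c) *Let $\Delta'$ be the minimum of $1$ and the least distance between two nodes. Then $\ln(1/\Delta')=O(\mathcal L)$.*

*Proof.* (a) Fix an arc. The function $\sigma\mapsto e_b(x,\bar s+\sigma)$ is a trigonometric polynomial of degree at most $2q$. Its even part is a polynomial of degree at most $4q$ in $\sin(\sigma/2)$, and its odd part is $\cos(\sigma/2)$ times such a polynomial. Both parts are bounded by $E:=E_\infty(x)$ for $|\sigma|\le\omega$. Hence

$$f(\varphi):=e_b(x,s(\varphi))=f_1(\varphi)+\sqrt{1-a(\varphi)^2}\,f_2(\varphi),$$

where $f_1,f_2$ are trigonometric polynomials of degree at most $4q$ with $|f_1|\le E$ and $|f_2|\le2E/\sqrt3$ on $\mathbb R$.

In the strip $|\operatorname{Im}\varphi|\le1/(4q)$, the maximum principle shows that these two bounds grow by a factor of at most $\exp(1)$. Also $|a(\varphi)|\le\frac12\cosh\frac14<0.52$ there. It follows that $f$ and $\psi$ are analytic in the strip, with $|f|\le7E$ and $|\psi|\le1$. The function $f(\varphi)\overline{f(\bar\varphi)}\psi(\varphi)$ is an analytic extension of $|f|^2\psi$ and is bounded by $49E^2$.

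If $F$ is analytic and bounded by $C$ in the strip, Cauchy's estimate gives $|F^{(k)}|/k!\le(4q)^kC$ on $\mathbb R$. A cell is shorter than $1/(8q)$. By the Hermite–Genocchi formula, interpolation of $F$ at $k$ points of a cell therefore has error at most $2^{-k}C$ on that cell. Applying this to the two functions above, and noting that one-point bands contribute no error, we obtain

$$\Bigl|\max_j\|y(x)^{[j]}\|-E\Bigr|\le7\cdot2^{-k}E\le\varepsilon_1E,$$

$$\Bigl|\sum_p\mu_p|y_p(x)|^2-E_2(x)^2\Bigr|\le49\pi\,2^{-k}\Lambda E^2\le\varepsilon_1^2E^2 .$$

Since $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$ and $E\le\Phi(x)$, statement (a) follows.

(b) The first inequality holds because $y^{[j]}$ interpolates. For the second, each Chebyshev coefficient of $y^{[j]}$ has modulus at most $2\|y\|_\infty$, and $\sum_p\mu_p\le\pi\Lambda$.

(c) The parameters $\varphi_p$ of an arc are separated from each other and from $0,\pi$ by at least a constant times $1/(qk^2)$. On $[0,\pi]$ we have $|\cos\varphi-\cos\varphi'|\ge2\sin^2((\varphi-\varphi')/2)$. So the nodes of an arc are separated from each other and from its endpoints by at least a constant times $\Delta/(q^2k^4)$. Assumptions A(i) and A(ii) give the claim. ∎

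### 2.2. The global constraint

Let $z_p:=e^{-is_p}$, let $w_p\ne0$ be the value of the weight at $s_p$, and let $B:=(w_pz_p^l)_{1\le p\le N,\,0\le l<n}$. Then $y(x)=y(0)-Bx$. The matrix $B^*B$ is Toeplitz and positive definite. By Theorem 2.1, its entries can be computed, and the orthogonal projector

$$P:=B(B^*B)^{-1}B^*$$

can be applied to a vector, in $O(N\log^2(2N))$ operations.

Let $\rho:=\|(I-P)y(0)\|_2$. If $\rho=0$, the least-squares solution has $\Phi=0$ by Proposition 2.1(a). Otherwise put

$$d:=(I-P)y(0)/\rho,\qquad \Pi:=P+dd^* .$$

Then $\Pi$ is an orthogonal projector, $\Pi d=d$, and

$$\{y(x)\mid x\in\mathbb C^n\}=\{y\mid \Pi y=y,\ d^*y=\rho\}.\tag{2.1}$$

Introduce the increasing real coordinates $X_p:=-\cot((s_p-s_*)/2)$. We say that an $N\times N$ matrix $\Theta$ is in *exponential form of order $K$* if its diagonal is given and

$$\Theta_{pp'}=\sum_{l=1}^K\alpha^\pm_{pl}\,\beta^\pm_{p'l}\,e^{-\kappa_l|X_p-X_{p'}|}\qquad\text{for }\pm(p-p')>0,$$

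with given complex coefficients $\alpha^\pm,\beta^\pm$ and rates $\kappa_l\ge0$.

Such a matrix can be applied by two sweeps. Let $\bar X_0:=X_1$ and $\bar X_j:=\max_{p\in I_j}X_p$. Starting from $u_{0l}=v_{Jl}=0$, define for $j=1,\dots,J$

$$\begin{aligned}
u_{jl}&=e^{-\kappa_l(\bar X_j-\bar X_{j-1})}u_{j-1,l}+\sum_{p\in I_j}e^{-\kappa_l(\bar X_j-X_p)}\beta^+_{pl}y_p,\\
v_{j-1,l}&=e^{-\kappa_l(\bar X_j-\bar X_{j-1})}v_{jl}+\sum_{p\in I_j}e^{-\kappa_l(X_p-\bar X_{j-1})}\beta^-_{pl}y_p .
\end{aligned}\tag{2.2}$$

For $p\in I_j$, the entry $(\Theta y)_p$ then equals

$$\sum_{p'\in I_j}\Theta_{pp'}y_{p'}+\sum_{l=1}^K\Bigl(\alpha^+_{pl}e^{-\kappa_l(X_p-\bar X_{j-1})}u_{j-1,l}+\alpha^-_{pl}e^{-\kappa_l(\bar X_j-X_p)}v_{jl}\Bigr).\tag{2.3}$$

**PROPOSITION 2.2.** *Let $\eta:=\varepsilon_1/(3\Lambda')$. In $O(M\mathcal L^4)$ operations one can compute a matrix $\Theta$ in exponential form of order $K=O(\mathcal L^2)$ such that*

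$$\|\Theta y-(I-\Pi)y\|_\infty\le\eta\|y\|_\infty\qquad\forall y\in\mathbb C^N .$$

*Proof.* Let $Z:=\operatorname{diag}(z_p)$, and let $P_0$ be the orthogonal projector onto the span of the first $n-1$ columns of $B$. Then $ZP_0Z^*$ projects onto the span of the last $n-1$ columns.

Let $g$ and $\hat g$ be the first and last columns of $B(B^*B)^{-1}$, scaled to unit length. They lie in the range of $B$ and are orthogonal to the last and the first $n-1$ columns of $B$, respectively. Thus

$$P=ZP_0Z^*+gg^*=P_0+\hat g\hat g^* .$$

With $\tilde g:=Z\hat g$, this gives the Christoffel–Darboux identity $P-ZPZ^*=gg^*-\tilde g\tilde g^*$. Since

$$1-z_p\bar z_{p'}=\frac{2i(X_p-X_{p'})}{(X_p-i)(X_{p'}+i)},$$

we obtain

$$P_{pp'}=\frac{(X_p-i)(X_{p'}+i)\bigl(g_p\overline{g_{p'}}-\tilde g_p\overline{\tilde g_{p'}}\bigr)}{2i\,(X_p-X_{p'})},\qquad p\ne p'.\tag{2.4}$$

All the distances $|X_p-X_{p'}|$ lie in $[a_0,1/a_0]$, where $a_0:=\Delta'/8$.

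Next we approximate $1/X$ on this interval. Put $\gamma:=\eta/(2N)$ and $h:=1/\ln(9/\gamma)$. The function $F(u):=\exp(u-e^u)$ has Fourier transform $\Gamma(1-i\zeta)$. Poisson summation gives

$$h\sum_{l\in\mathbb Z}F(\ln X+lh)=\sum_{l\in\mathbb Z}\Gamma(1-2\pi il/h)\,X^{2\pi il/h}.$$

The identity $|\Gamma(1+i\zeta)|^2=\pi\zeta/\sinh(\pi\zeta)$ shows that $|\Gamma(1+i\zeta)|\le e^{-|\zeta|}$ for $|\zeta|\ge2\pi$. Hence the right-hand side differs from $1$ by at most $3e^{-2\pi/h}\le\gamma/3$.

Moreover, $F(u)\le e^{-|u|}$. For $X\in[a_0,1/a_0]$, the terms on the left with $|lh|>\ln(9/(a_0\gamma))$ therefore contribute at most $4\gamma/9$. Consequently

$$\Bigl|1-X\sum_{|lh|\le\ln(9/(a_0\gamma))}he^{lh}\exp(-e^{lh}X)\Bigr|\le\gamma\qquad\forall X\in[a_0,1/a_0].\tag{2.5}$$

The sum has $O(\mathcal L^2)$ terms.

Replace $1/|X_p-X_{p'}|$ in (2.4) by this sum. The entry changes by at most $\gamma|P_{pp'}|\le\gamma$. The numerator in (2.4) has rank at most two, and $dd^*$ contributes one further term, with rate zero. We have thus approximated each off-diagonal entry of $I-\Pi$ within $\gamma$ in exponential form.

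Choose the diagonal so that $\Theta\mathbf 1=(I-\Pi)\mathbf 1$, where $\mathbf 1$ is the vector of ones. Each diagonal error is then at most $N\gamma$, and each absolute row sum of the error matrix is at most $2N\gamma=\eta$. The computation uses Theorem 2.1 a bounded number of times and evaluates (2.2)–(2.3) once, which gives the operation count. ∎

### 2.3. Reduction to a chain

A *chain program of width $r$* has variables $\xi=(\xi_0,\dots,\xi_J)$, where each $\xi_j$ is a real vector of dimension at most $r$. It has the form

$$(\mathrm C)\qquad\max\ c^T\xi\quad\text{s.t.}\quad S_j(\xi):=I+A_j\xi\succeq0,\quad j=1,\dots,J.$$

Here $c\ne0$, and $A_j\xi$ is a Hermitian matrix of order at most $r$ that depends linearly on $(\xi_{j-1},\xi_j)$ alone. We also require

$$\sum_j\operatorname{tr}A_j\xi=0\quad\forall\xi,\qquad\qquad (A_j\xi=0\ \ \forall j)\ \Longrightarrow\ \xi=0.\tag{2.6}$$

These conditions make the feasible set compact, and it contains $0$.

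Our chain program has the objective $\operatorname{Re}d^*y$ and three groups of constraints for each cell $j$.

*Peak constraint.* Rescale the cell to $[-1,1]$, and put $k_j:=2|I_j|-1$. Let $h_j\in\mathbb C^{k_j}$ be the coefficient vector of the polynomial $z^{|I_j|-1}y^{[j]}((z+z^{-1})/2)$. It depends linearly on $(y_p)_{p\in I_j}$. Let $G_j$ be a variable in the space of Hermitian matrices of order $k_j$ in which every diagonal sums to zero. We impose

$$\begin{pmatrix}I+G_j&\sqrt{k_j}\,h_j\\ \sqrt{k_j}\,h_j^*&1\end{pmatrix}\succeq0.\tag{2.7}$$

*Energy constraint.* Put $f_j:=(\sqrt{J\mu_p}\,y_p)_{p\in I_j}$. With real variables $\sigma_j$, where $\sigma_0=\sigma_J=0$, we impose

$$\begin{pmatrix}1+\sigma_j-\sigma_{j-1}&f_j^*\\ f_j&I\end{pmatrix}\succeq0.\tag{2.8}$$

*Coupling constraints.* We treat the $u_{jl},v_{jl}$ as variables, keeping $u_{0l}=v_{Jl}=0$. Each expression (2.3) must have modulus at most $\eta$. Each equation (2.2) must hold up to a residual of modulus at most

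$$\eta':=\frac{\eta}{1+J\max_p\sum_l(|\alpha^+_{pl}|+|\alpha^-_{pl}|)} .$$

After scaling, each of these conditions reads $|\zeta|\le1$ for a linear expression $\zeta$. We write it as $\left(\begin{smallmatrix}1&\zeta\\ \bar\zeta&1\end{smallmatrix}\right)\succeq0$.

Let $S_j$ be the direct sum of the matrices belonging to cell $j$. Let $\xi_j$ collect the real coordinates of $(y_p)_{p\in I_j}$, $G_j$, $\sigma_j$, $(u_{jl})_l$, and $(v_{jl})_l$, omitting those that are undefined or fixed at zero.

**PROPOSITION 2.3.** *This is a chain program of width $r=O(\mathcal L^2)$. The set $\mathcal Y$ of the $y$-components of its feasible points satisfies*

$$\{y\mid\mathcal N(y)\le1,\ \Pi y=y\}\ \subset\ \mathcal Y\ \subset\ \{y\mid\mathcal N(\Pi y)\le1+\varepsilon_1\}.$$

*Proof.* The width is $O(k^2+K)$. All linear parts have trace zero except those in (2.8), whose traces telescope to zero. If all linear parts vanish, then (2.7) gives $y=0$ and $G_j=0$. Then (2.8) gives $\sigma=0$, and (2.2) gives $u=v=0$. Thus (2.6) holds.

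We claim that (2.7) is solvable for $G_j$ if and only if $\|y^{[j]}\|\le1$. For $|z|=1$ let $\mathbf z:=(1,\bar z,\dots,\bar z^{k_j-1})^T$. Then $\|y^{[j]}\|=\max_{|z|=1}|\mathbf z^*h_j|$, and the diagonals of a matrix $G$ all sum to zero if and only if $\mathbf z^*G\mathbf z\equiv0$.

Condition (2.7) says that $I+G_j\succeq k_jh_jh_j^*$, which implies $|\mathbf z^*h_j|\le1$. Conversely, if $|\mathbf z^*h_j|\le1$ on the circle, the Fejér–Riesz theorem provides $h'\in\mathbb C^{k_j}$ with $|\mathbf z^*h_j|^2+|\mathbf z^*h'|^2\equiv1$. Then $G_j:=k_j(h_jh_j^*+h'h'^*)-I$ is admissible. This proves the claim.

Condition (2.8) says that $\|f_j\|_2^2\le1+\sigma_j-\sigma_{j-1}$. These inequalities are jointly solvable for $\sigma$ if and only if $\sum_p\mu_p|y_p|^2\le1$. Hence (2.7) and (2.8) together express exactly that $\mathcal N(y)\le1$.

If also $\Pi y=y$, then $\|\Theta y\|_\infty\le\eta$ by Propositions 2.1(b) and 2.2. The exact solution of (2.2) then satisfies the coupling constraints. This proves the first inclusion.

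Now take any feasible point. The exponential factors in (2.2) and (2.3) are at most $1$. So each $u_{jl},v_{jl}$ is within $J\eta'$ of the exact solution of (2.2), and (2.3) is within $\eta$ of $(\Theta y)_p$. It follows that $\|\Theta y\|_\infty\le2\eta$ and $\|y-\Pi y\|_\infty\le3\eta$. Therefore $\mathcal N(\Pi y)\le1+3\Lambda'\eta=1+\varepsilon_1$. ∎

**ALGORITHM 2.1.**

**Step 0.** Construct the nodes, and compute $y(0)$ and $\rho$. If $\rho=0$, return $x:=(B^*B)^{-1}B^*y(0)$ and $\theta:=0$.

**Step 1.** Compute $d$ and $\Theta$, and form the chain program of Proposition 2.3.

**Step 2.** Solve it to relative accuracy $\varepsilon_1$ by Algorithm 2.2 below. Let $y$ be the $y$-component of the result.

**Step 3.** Put $y^\sharp:=\rho\,\Pi y/(d^*y)$, and return

$$x:=(B^*B)^{-1}B^*\bigl(y(0)-y^\sharp\bigr),\qquad \theta:=\frac{1+\varepsilon_1}{1-\varepsilon_1}\cdot\frac{\rho}{\operatorname{Re}d^*y}.$$

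### 2.4. Solving a chain program

Consider any chain program (C). We call its $j$th constraint *block $j$*. Let $\nu\le Jr$ be the sum of the orders of the blocks, and let $L$ be the least positive integer with $4^L\ge\nu$. Put

$$\delta:=\frac1{12(L+1)^4},\qquad\bar\delta:=(L+1)\delta .$$

For Hermitian matrices, with $R\succ0$, write

$$\langle Y,S\rangle:=\operatorname{tr}YS,\qquad\|S\|_R:=\|R^{-1/2}SR^{-1/2}\|_F,\qquad\|Y\|_R^*:=\|R^{1/2}YR^{1/2}\|_F .$$

At time $t=0,1,2,\dots$, each block has a *reference* $R_j\succ0$ and a Hermitian *correction* $T_j(t)$. The iterate $\xi(t)$ is the minimizer of

$$Q(\xi,t):=-\tau(t)\,c^T\xi+\sum_j\Bigl(\tfrac12\|S_j(\xi)-R_j\|_{R_j}^2-\langle R_j^{-1}+T_j(t),S_j(\xi)\rangle\Bigr).\tag{2.9}$$

This quadratic function of $\xi$ is strictly convex by (2.6). Without the corrections, the sum is the second-order model of $-\sum_j\ln\det S_j$ at the references, up to a constant. Put $S_j(t):=S_j(\xi(t))$ and

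$$Y_j(t):=R_j^{-1}-R_j^{-1}(S_j(t)-R_j)R_j^{-1}+T_j(t).\tag{2.10}$$

The minimizer is characterized by

$$\tau(t)\,c^T\zeta+\sum_j\langle Y_j(t),A_j\zeta\rangle=0\qquad\forall\zeta.\tag{2.11}$$

The *level* $\ell(t)$ is the largest $\ell\le L$ such that $2^\ell$ divides $t$, and $t^-:=t-2^{\ell(t)}$. To *refresh* block $j$ at time $t$ means to set

$$F_j:=Y_j(t)-S_j(t)^{-1},\qquad R_j:=S_j(t),\qquad T_j(t'):=\Bigl(1-\frac{t'-t}{2^{\ell(t)}}\Bigr)F_j .\tag{2.12}$$

The last formula is used for $t'\ge t$ until the block is refreshed again.

**ALGORITHM 2.2** (accuracy $\varepsilon_1\in(0,1)$).

**Step 0.** Set $R_j:=I$ and $T_j:=0$. Let $\xi^c$ minimize (2.9) for $\tau=1$, and put $\chi:=(\sum_j\|A_j\xi^c\|_F^2)^{1/2}$. Set $\tau(0):=\delta/\chi$ and $t:=0$.

**Step 1.** If $\ell(t)=L$, let $\mathcal R(t)$ be the set of all blocks. Otherwise let $\mathcal R(t)$ consist of the blocks refreshed at some time strictly between $t^-$ and $t$, together with all other blocks satisfying

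$$\|S_j(t)-S_j(t^-)\|_{R_j}>\delta .$$

Refresh the blocks in $\mathcal R(t)$.

**Step 2.** If $\ell(t)=L$ and $\tau(t)\ge4\nu/(\varepsilon_1\chi)$, return $\xi(t)$.

**Step 3.** Let $t_0$ be the largest multiple of $2^L$ not exceeding $t$. Put $\tau(t+1):=\tau(t)+2^{-L-2}\delta\,\tau(t_0)$, increase $t$ by one, and go to Step 1.

Three features of Algorithm 2.2 will be used below.

- A refresh leaves (2.10) unchanged. By (2.11), it also leaves $\xi(t)$ unchanged.
- A block refreshed at time $u$ is refreshed again no later than $t=u+2^{\ell(u)}$, the time at which its correction reaches zero. Indeed, either $\ell(t)=L$ or $t^-<u<t$. Every time $w$ strictly between $u$ and $t$ satisfies $\ell(w)<\ell(u)$ and $w^-\ge u$.
- The vector $\xi(t)$ is written out only at times of level $L$. At other times it is represented implicitly, as described in Lemma 3.2.

## 3. Convergence analysis

We first show that the references stay accurate although few blocks are refreshed. We then show that these blocks can be found without inspecting the others.

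**LEMMA 3.1.** *Algorithm 2.2 is well defined, and the following statements hold at every time $t$.*

(a) *If $t\ge1$, then $\sum_j\|S_j(t)-S_j(t-1)\|_{R_j}^2\le\delta^2$, for the references in force between the times $t-1$ and $t$.*

(b) *Before the refreshes at time $t$, $\|S_j(t)-R_j\|_{R_j}\le\bar\delta$ for every $j$.*

(c) $|\mathcal R(t)|\le2\cdot4^{\ell(t)}$.

(d) *After a refresh of block $j$ at time $t$, $\|F_j\|_{R_j}^*\le4(L+1-\ell(t))\,\bar\delta^2$.*

*Proof.* We use induction on $t$. Note first that $4(L+1)\bar\delta^2\le\bar\delta\le1/12$. Whenever (b) and (d) hold up to time $t$, formula (2.10) therefore gives, both before and after the refreshes,

$$0\prec R_j^{-1/2}S_j(t)R_j^{-1/2}\preceq2I,\qquad0\prec R_j^{1/2}Y_j(t)R_j^{1/2}\preceq2I.\tag{3.1}$$

The first relation needs only (b), and it shows that the refreshes are well defined.

(a) Let $\dot S_j$, $\dot T_j$, $\dot\tau$ denote the increments from $t-1$ to $t$. Subtract the equations (2.11) at these two times, and take $\zeta=\xi(t)-\xi(t-1)$. Eliminating $c^T\zeta$ by the equation at time $t-1$, we find

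$$\sum_j\|\dot S_j\|_{R_j}^2=\sum_j\Bigl\langle\dot T_j-\frac{\dot\tau}{\tau(t-1)}Y_j(t-1),\ \dot S_j\Bigr\rangle.\tag{3.2}$$

By (3.1) and Step 3,

$$\frac{\dot\tau}{\tau(t-1)}\Bigl(\sum_j\bigl(\|Y_j(t-1)\|_{R_j}^*\bigr)^2\Bigr)^{1/2}\le2^{-L-2}\delta\cdot2\sqrt\nu\le\frac\delta2 .$$

Suppose that the last refresh of block $j$ took place at a time $u<t$ of level $\ell$. Then $t\le u+2^\ell$, so $u$ is the unique multiple of $2^\ell$ in $[t-2^\ell,t-1]$. By (c) there are at most $2\cdot4^\ell$ such blocks, and each has $\dot T_j=-2^{-\ell}F_j$. Summing over the $L+1$ levels and using (d), we get

$$\sum_j\bigl(\|\dot T_j\|_{R_j}^*\bigr)^2\le2(L+1)\bigl(4(L+1)\bar\delta^2\bigr)^2=32(L+1)^7\delta^4\le\frac{\delta^2}4 .$$

The Cauchy–Schwarz inequality in (3.2) now gives (a).

(b) By (2.6), the initial model equals $-\tau c^T\xi+\frac12\sum_j\|A_j\xi\|_F^2$ up to a constant. Hence $\xi(0)=\tau(0)\xi^c$ and $\sum_j\|S_j(0)-I\|_F^2=\delta^2$. This settles $t=0$.

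For $t\ge1$, let $u<t$ be the time of the last refresh of block $j$. Then $R_j=S_j(u)$ and $u\le t-1<u+2^{\ell(u)}$. Starting at $t-1$, the map $w\mapsto w^-$ reaches $u$ in at most $L$ steps, since each step clears one binary digit. The block was not refreshed at any of the times $w>u$ visited, so $\|S_j(w)-S_j(w^-)\|_{R_j}\le\delta$ at each of them. Adding the step from $t-1$ to $t$ and using (a) gives (b).

(c) If $\ell(t)=L$, then $|\mathcal R(t)|=J\le4^L$. Let $\ell:=\ell(t)<L$. The integers strictly between $t^-$ and $t$ are covered by the intervals $(w^-,w]$ with $w=t-2^{\ell'}$ and $0\le\ell'<\ell$. Such a time $w$ has level $\ell'$, and $\mathcal R(w)$ contains every block refreshed during $(w^-,w]$. So at most $\sum_{\ell'<\ell}2\cdot4^{\ell'}\le4^\ell$ blocks were refreshed strictly between $t^-$ and $t$.

Let $\mathcal U$ be the set of the remaining blocks. Their references were constant during the last $2^\ell$ steps. By (a) and the triangle inequality,

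$$\sum_{j\in\mathcal U}\|S_j(t)-S_j(t^-)\|_{R_j}^2\le4^\ell\delta^2.\tag{3.3}$$

Hence at most $4^\ell$ of them belong to $\mathcal R(t)$.

(d) Let $R$ and $T$ be the reference and the correction just before the refresh. Put $S:=S_j(t)$ and $U:=R^{-1/2}(S-R)R^{-1/2}$. By (2.10) and (2.12),

$$R^{1/2}(F_j-T)R^{1/2}=I-U-(I+U)^{-1}=-U^2(I+U)^{-1}.$$

By (b) we have $\|U\|_F\le\bar\delta$ and $S\preceq(1+\bar\delta)R$. Therefore

$$\|F_j\|_S^*\le(1+\bar\delta)\Bigl(\|T\|_R^*+\frac{\bar\delta^2}{1-\bar\delta}\Bigr)\le(1+\bar\delta)\|T\|_R^*+2\bar\delta^2 .$$

Either $T=0$, or the previous refresh of the block had a level greater than $\ell(t)$. In both cases $\|T\|_R^*\le4(L-\ell(t))\bar\delta^2$. Since $4L\bar\delta\le2$, statement (d) follows. ∎

**LEMMA 3.2.** *Algorithm 2.2 can be implemented so that Step 0 costs $O(Jr^4)$ operations and the work at time $t$ costs $O(4^{\ell(t)}Lr^4)$ operations.*

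*Proof.* Write $Q=\sum_jQ_j(\xi_{j-1},\xi_j,t)$. Here the objective term in $\xi_j$ is assigned to block $j$, and that in $\xi_0$ to block $1$. Between two refreshes of block $j$, the function $Q_j$ is a fixed polynomial of degree at most two in $(\xi_{j-1},\xi_j,t)$. This uses the fact that the slope of $\tau$ changes only when all blocks are refreshed.

*The tree.* Build a balanced binary tree of depth $O(L)$ whose leaves are the blocks. A vertex corresponds to a set of blocks $\{a+1,\dots,a'\}$. Consider the minimization of $\sum_{a<j\le a'}Q_j$ over the interior variables $\xi_{a+1},\dots,\xi_{a'-1}$. Its Hessian is a principal submatrix of the Hessian of $Q$ in $\xi$, so it is positive definite. The minimizer is thus an affine function of $(\xi_a,\xi_{a'},t)$. At the vertex we store:

1. the minimum value, a quadratic polynomial in $(\xi_a,\xi_{a'},t)$;
2. unless the vertex is a leaf, the affine map giving the optimal value of the variable shared by its two children;
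3. the quadratic form $V$ that maps an increment of $(\xi_a,\xi_{a'},t)$ to $\sum_{a<j\le a'}\|A_j\dot\xi\|_{R_j}^2$, where $\dot\xi$ is the resulting increment of $(\xi_a,\dots,\xi_{a'})$.

The data of a leaf cost $O(r^4)$ operations. At an inner vertex we add the two value polynomials of the children and eliminate their shared variable. This gives items 1 and 2. Substituting the linear part of item 2 into the children's forms and adding gives item 3. The cost is $O(r^3)$.

To recover $\xi(t)$, we minimize the polynomial at the root over $(\xi_0,\xi_J)$ and descend by item 2. This costs $O(r^3)$ at the root and $O(r^2)$ for each vertex visited. Step 0 and the times of level $L$ therefore cost $O(Jr^4)$ each.

A refresh changes only the vertices on one path from a leaf to the root. We create new copies of these vertices and keep the old ones, so that earlier versions of the tree remain available. Given $S_j(t)$, a refresh costs $O(r^4+Lr^3)$.

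*Finding $\mathcal R(t)$.* Let $\ell:=\ell(t)<L$. Call a vertex *marked* if it contains a block refreshed strictly between $t^-$ and $t$. The unmarked vertices are exactly those that the current tree shares with the version saved after the refreshes at time $t^-$. For an unmarked vertex,

$$\sum_{a<j\le a'}\|S_j(t)-S_j(t^-)\|_{R_j}^2=V\bigl(\xi_a(t)-\xi_a(t^-),\ \xi_{a'}(t)-\xi_{a'}(t^-),\ 2^\ell\bigr).\tag{3.4}$$

Descend in both versions at once, carrying the boundary values at the times $t$ and $t^-$. Accept a vertex if it is marked, or if it is unmarked and (3.4) exceeds $\delta^2$. Visit the children of accepted vertices only. The accepted leaves are exactly the blocks of $\mathcal R(t)$, and the descent provides $S_j(t)$ for each of them.

At each depth there are at most $4^\ell$ marked vertices, by the proof of Lemma 3.1(c). By (3.3) there are at most $4^\ell$ accepted unmarked ones. The search therefore visits $O(4^\ell L)$ vertices. Together with Lemma 3.1(c), this gives the stated cost. ∎

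**THEOREM 3.1.** *For every chain program of width $r$ with $J$ blocks, Algorithm 2.2 returns a feasible point whose value is at least $1-\varepsilon_1$ times the optimal value. It uses $O(Jr^5\log^6(2Jr/\varepsilon_1))$ operations.*

*Proof.* Call $2^L$ consecutive steps starting at a time of level $L$ a *phase*. Each phase multiplies $\tau$ by $1+\delta/4$. Hence the algorithm stops after

$$O\Bigl(\delta^{-1}\ln\frac{4\nu}{\varepsilon_1\delta}\Bigr)=O\bigl(L^4\log(2Jr/\varepsilon_1)\bigr)$$

phases. A phase contains at most $2^{L-\ell}$ times of level $\ell$. By Lemma 3.2 its cost is

$$O\Bigl(Lr^4\sum_{\ell=0}^L2^{L-\ell}4^\ell\Bigr)=O(4^LLr^4)=O(JLr^5).$$

This proves the operation count.

By (3.1), the last iterate $\xi(t)$ is feasible and $Y_j(t)\succeq0$. Let $\xi^{\rm opt}$ be optimal. From (2.11) and (3.1),

$$\tau(t)\,c^T(\xi^{\rm opt}-\xi(t))=\sum_j\langle Y_j(t),S_j(t)-S_j(\xi^{\rm opt})\rangle\le\sum_j\langle Y_j(t),S_j(t)\rangle\le4\nu .$$

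By the stopping rule, the gap is at most $\varepsilon_1\chi$. Finally, the optimality condition for $\xi^c$ gives $c^T\xi^c=\chi^2$. The point $\xi^c/\chi$ is feasible because $\|A_j\xi^c/\chi\|_F\le1$. Therefore $\chi\le c^T\xi^{\rm opt}$. ∎

We can now prove the main result.

**THEOREM 3.2.** *Let Assumption A hold, and let $\varepsilon\in(0,1]$. Algorithm 2.1 uses $O(M\mathcal L^{16})$ operations, with an absolute implied constant. It returns $x\in\mathbb C^n$ and $\theta\ge0$ such that*

$$\Phi(x)\le\theta\le(1+\varepsilon)\Phi^* .$$

*In particular, for $\lambda=0$ the pair $(x,\theta)$ satisfies every constraint of* (P)*, and $\theta$ is at most $1+\varepsilon$ times the optimal value of* (P).

*Proof.* The case $\rho=0$ was settled in section 2.2. Let $\rho>0$, and let $\mathcal N^*>0$ be the minimum of $\mathcal N$ on the affine set (2.1). By Proposition 2.1(a), $\mathcal N^*\le(1+\varepsilon_1)\Phi^*$.

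A minimizer divided by $\mathcal N^*$ belongs to $\mathcal Y$, by Proposition 2.3. So the chain program has optimal value at least $\rho/\mathcal N^*$, and Theorem 3.1 gives

$$\operatorname{Re}d^*y\ge(1-\varepsilon_1)\rho/\mathcal N^*>0.\tag{3.5}$$

Since $d^*\Pi y=d^*y$, the vector $y^\sharp$ belongs to the set (2.1). Hence $y(x)=y^\sharp$ for the returned $x$. Propositions 2.1(a) and 2.3 yield

$$\Phi(x)\le\frac{\mathcal N(y^\sharp)}{1-\varepsilon_1}\le\frac{1+\varepsilon_1}{1-\varepsilon_1}\cdot\frac\rho{|d^*y|}\le\theta .$$

By (3.5),

$$\theta\le\frac{1+\varepsilon_1}{(1-\varepsilon_1)^2}\,\mathcal N^*\le\Bigl(\frac{1+\varepsilon_1}{1-\varepsilon_1}\Bigr)^2\Phi^*\le(1+\varepsilon)\Phi^* .$$

The data $W_b,D_b$ are evaluated at the nodes of each arc by Theorem 2.1(a). Steps 0 and 3 thus cost $O(M\mathcal L^3)$ operations. Step 1 costs $O(M\mathcal L^4+Jr^4)$. Since $J=O(M)$ and $r=O(\mathcal L^2)$, Step 2 costs $O(M\mathcal L^{16})$ by Theorem 3.1. ∎

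*Remark 3.1.* The matrix $B^*B$ can be exponentially ill-conditioned, for instance when the bands leave a wide gap. This does not affect the operation count, because $B^*B$ enters only through a bounded number of exact solves. The approximation (2.5) is applied to the entries of $P$, which have modulus at most one for all bands and weights.

*Remark 3.2.* The nodes serve only to represent the error function. Inequality (2.7) constrains its interpolant on the whole cell. This is why $O(\mathcal L)$ nodes per cell suffice for accuracy $\varepsilon$ on the continuum.

## 4. Applications

### 4.1. Peak-constrained least squares

Scale the objective of (Q) so that $\sum_b\lambda_b=1$. Let $f^*$ be its optimal value, with $f^*=+\infty$ if (Q) is infeasible. If (Q) is feasible, then $f^*\le1$.

**COROLLARY 4.1.** *Under Assumption A and this scaling, $O(M\mathcal L^{17})$ operations suffice either to conclude correctly that* (Q) *is infeasible or to find $x$ with*

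$$E_\infty(x)\le1+\varepsilon,\qquad E_2(x)^2\le f^*+\varepsilon .$$

*Proof.* To test a number $\sigma\in(0,1]$, apply Theorem 3.2 with the weights $\lambda_b/\sigma$ and the accuracy $\varepsilon/6$. Accept $\sigma$ if $\theta\le1+\varepsilon/6$. Every $\sigma\ge f^*$ is accepted. For an accepted $\sigma$, the returned point satisfies $E_\infty(x)\le1+\varepsilon/6$ and

$$E_2(x)^2\le(1+\varepsilon/6)^2\sigma\le\sigma+\varepsilon/2 .$$

If $\sigma=1$ is rejected, then (Q) is infeasible. Otherwise bisect $[0,1]$ until the interval has length at most $\varepsilon/2$, keeping the upper endpoint accepted and the lower endpoint rejected or zero. The lower endpoint never exceeds $f^*$, so the point found for the final upper endpoint has the required properties. There are $O(\log(2/\varepsilon))$ tests, and each has $\sigma\ge\varepsilon/4$. ∎

*Remark 4.1.* Suppose that a Slater point $\hat x$ with $E_\infty(\hat x)\le1-\beta$, $\beta>0$, is available. As in [21, Theorem 3.2(c)], the point $(\beta x+\varepsilon\hat x)/(\beta+\varepsilon)$ is exactly feasible. By convexity its objective value is at most $f^*+\varepsilon+\varepsilon/\beta$.

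### 4.2. FIR filter design

Suppose that the bands are arcs in $[0,\pi]$ and that real coefficients are required. Add the mirror bands $-\Omega_b$ with the data $\overline{W_b(-s)}$ and $\overline{D_b(-s)}$, and split $\lambda_b$ equally between each band and its mirror image.

For real $x$, the values $E_\infty(x)$ and $E_2(x)$ are unchanged. Both functions are now convex and invariant under $x\mapsto\bar x$, so replacing the output by its real part increases neither. Theorem 3.2 and Corollary 4.1 therefore hold for real filters.

In particular, take a fixed number of bands of length at least $\Delta$, arbitrary positive constant weights, and targets that are constant multiples of $e^{-il s}$ with integer delays $0\le l<n$. A real filter within a factor $1+\varepsilon$ of the minimax error is then found in

$$O\bigl(n\log^{16}(2n/(\varepsilon\Delta))\bigr)$$

operations. This class contains the nonlinear-phase lowpass filter of [21, Example 6].

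If $n$ is odd and each $e^{i(n-1)s/2}D_b(s)$ is real, then $E_\infty$ and $E_2$ are also invariant under $x_l\mapsto\bar x_{n-1-l}$. A second averaging gives a linear-phase filter. With Corollary 4.1, this covers [21, Example 3].

### 4.3. Complex approximation

With $z=e^{-is}$, problem (P) is weighted polynomial approximation on a subset of the unit circle. For $m=0$, Theorem 3.2 applies to arbitrary complex data and nonzero weights on $m'\ge n$ points separated by $\Delta$. It solves this discrete problem in $O(m'\log^{16}(2m'/(\varepsilon\Delta)))$ operations.

A target that is not a trigonometric polynomial can first be approximated by one. Consider $1/(z-2)$ on the whole circle, as in [21, Example 5]. Its Taylor polynomial of degree $q$ has uniform error at most $2^{-q-1}$. The optimal error with $n$ coefficients is at least $2^{-n-1}$, the modulus of the coefficient of $z^n$. Thus $q=n+O(\log(2/\varepsilon))$ preserves relative accuracy, and the total cost is $n\log^{O(1)}(2n/\varepsilon)$, although the optimal error is exponentially small.

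## 5. Concluding remarks

Under Assumption A, the semi-infinite programs (P) and (Q) can be solved to high accuracy in a number of operations that is nearly linear in the input size. Up to logarithmic factors, a minimax design on a continuum of frequencies costs no more than one least-squares fit.

The result concerns exact arithmetic. We have proved no bound on bit complexity or rounding errors, and we report no numerical experiments. The exponent $16$ has not been optimized, and we do not claim that the algorithm as stated is faster than exchange methods for filters of customary length. The reduction also relies on a one-dimensional index set and on constraints that act on the frequency response. It does not cover additional constraints on individual coefficients or general convex SIP problems.
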